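\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{setspace}
\usepackage[sort]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\text{Var}}
\newcommand{\Cov}{\text{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\onehalfspacing

\title{The cost of an unknown asymptotic variance when stopping polynomially ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem prescribes a run length $n$ for a fixed-width confidence interval in Markov chain Monte Carlo, but $n$ depends on an unknown asymptotic variance. This paper asks how many further iterations are needed to guarantee nominal coverage from the output alone. We consider scalar output with $q>2$ moments from chains that are polynomially ergodic of order $m>q/(q-2)$, with known bounds on the constants and on the variance, as the width tends to zero. If $m(1-4/q)\ge 3$, and in a somewhat larger range, the minimax expected excess over all sequential rules has exact order $n^{1/(m+1)}$. It is attained by a two-stage rule based on a new nonlinear weighted batch means estimator. Two-stage rules that are centered at the sample mean and plug in an ordinary weighted batch means or spectral variance estimator pay a strictly larger power of $n$, whatever the lag window. For every admissible $m$ and $q$ we also find the exact order for the best mean-centered two-stage rule, and this order has a phase transition.
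\end{abstract}

\section{Introduction}

Every Markov chain Monte Carlo (MCMC) simulation has to be stopped. A principled way to decide when is to run until a confidence interval for the quantity of interest is acceptably narrow \citep[see e.g.][]{jones2006,flegal2015}. Much of the work on variance estimation in MCMC is meant to serve such rules. It is therefore natural to judge a variance estimator by the number of iterations it wastes once the interval is required to have its stated coverage.

Let $X=\{X_t,t\ge 0\}$ be a Harris ergodic Markov chain with kernel $P$ and invariant distribution $F$. For a real function $g$ put $Y_t=g(X_t)$, and suppose the target is $\theta=\int g\,dF$. Under the conditions below, the average $\bar Y_j$ of $j$ outputs obeys the central limit theorem (CLT)
\[
\sqrt{j}\,(\bar Y_j-\theta)\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\Var_F(Y_1)+2\sum_{k=1}^\infty\Cov_F(Y_1,Y_{1+k}).
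\]
Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. For an interval of half-width $\eps$, the CLT prescribes
\begin{equation}\label{eq:n}
n=z^2\sigma^2/\eps^2
\end{equation}
iterations. Since $\sigma^2$ is unknown, the actual run length is a random time $T$.

\cite{glynn1992} show that a strongly consistent variance estimator and a functional CLT give $T/n\to1$ and coverage tending to $1-\alpha$. \cite{jones2006}, \cite{vats2019}, and \cite{pengel2024} develop this theory for MCMC, \cite{nakayama1994} studies two-stage rules in steady-state simulation, and \cite{wu2025} review the area. These results do not determine how large $ET-n$ must be if undercoverage is forbidden. For independent normal data that question is classical. Following \cite{stein1945} and \cite{chow1965}, \cite{simons1968} showed that a bounded number of extra observations is enough, and \cite{woodroofe1977} and \cite{hall1981} gave second-order expansions.

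With dependent output the answer turns on the estimator of $\sigma^2$. The usual choices are batch means (BM) and spectral variance (SV) estimators \citep{flegal2010}. \cite{liu2018} introduce weighted BM estimators, which combine several batch sizes so as to imitate a lag window at low computational cost. They prove strong consistency for polynomially ergodic chains, with stopping rules as the intended application. They recommend the flat top window of \cite{politis1995} for its small bias, and they leave the choice of batch size open. \cite{vats2022} carry the bias correction further with lugsail windows.

This paper determines the cost of not knowing $\sigma^2$ under a uniform version of the ergodicity and moment conditions of \cite{liu2018}. The chain is polynomially ergodic of order $m$, the output is scalar with $q$ moments, and $m>q/(q-2)$. Bounds on the constants and on $\sigma^2$ are known, and the rule sees only the output. We obtain three conclusions as $\eps\to0$.

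First, any rule with guaranteed coverage wastes on average at least a constant times $n^{1/(m+1)}$ iterations, even on independent normal output. This order is attained when $m(1-4/q)\ge3$, and in a somewhat larger range, so it is the minimax order there. It does not depend on $q$. The rule that attains it computes a variance estimate only once, with smallest batch size of order $n^{1/(m+1)}$.

Second, the estimator in that rule has to be nonquadratic. A two-stage rule that is centered at the sample mean and plugs in any BM, weighted BM, lugsail, or SV estimator wastes at least a constant times $n^{q/(m(q-2))}$ iterations in the worst case. No deterministic choice of window or truncation point avoids this. Our estimator starts from the flat top weighted BM estimator and consults longer batches only where their means are unusually large.

Third, for all admissible $m$ and $q$, the best mean-centered two-stage rule has excess of exact order $n^\vartheta$, where
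\begin{equation}\label{eq:vartheta}
\vartheta=\max\left\{\frac1{m+1},\;2-\frac{q(m+1)}{2(q+m)}\right\}.
\end{equation}
The first term comes from slow fluctuations that are too faint to detect. The second comes from rare excursions that arrive after the run length has been fixed. When the second term is the larger one, we do not determine the minimax order among all sequential rules.

The closest higher-order results for dependent data that we know of concern a fixed sample size. \cite{sun2008} and \cite{kurtz2026} expand rejection probabilities for Gaussian series and note that the bias of the variance estimator enters linearly. \cite{he2021} treat a fixed number of batches. Several ideas below are borrowed. Sizing the first stage from a lower bound on the variance is due to \cite{mukho1997}. \cite{cai2005} show that thresholding can beat every quadratic estimator of a quadratic functional in the Gaussian sequence model. Our expansions use the method of \cite{tikhomirov1980} and the centered moments of \cite{saulis1991}. The first lower bound combines a constrained risk argument in the manner of \cite{brown1996} with a standard mixture calculation \citep{ingster2003}.

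Section~\ref{sec:rules} defines the class of chains and the stopping rules. Section~\ref{sec:clipped} introduces the estimator and states the upper and lower bounds. Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{Fixed-width stopping rules}\label{sec:rules}

Fix $q\in(2,\infty)$, $m>q/(q-2)$, and $M\ge1$. Write $\lVert\cdot\rVert_{TV}$ for total variation distance.

\begin{assumption}\label{ass:chain}
There is a function $V$ with $E_FV\le M$ and $EV(X_0)\le M$ such that
\[
\lVert P^k(x,\cdot)-F\rVert_{TV}\le V(x)k^{-m}\quad\text{for all $x$ and all }k\ge1.
\]
Moreover, $E_F|g-\theta|^q\le M^q$ and $1/M\le\sigma^2\le M$.
\end{assumption}

Let $\cC$ be the class of all chains, initial distributions, and functions $g$ that satisfy Assumption~\ref{ass:chain}. The mean $\theta$ is unrestricted and the chain need not be stationary. The condition $m>q/(q-2)$ is the one in Corollary~1 of \cite{liu2018}. Two exponents will recur:
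\begin{equation}\label{eq:rs}
r=m(1-2/q)>1\qquad\text{and}\qquad s=\frac{q(m+1)}{q+m}>2.
\end{equation}
Autocovariances in $\cC$ are $O(k^{-r})$, and $s$ governs the tails of batch sums. Note that $\vartheta=\max\{1/(m+1),2-s/2\}<1$. We state orders in terms of $\nu=\eps^{-2}$, which is comparable to $n$ throughout $\cC$.

A \emph{rule} observes $Y_1,Y_2,\dots$ and may use independent randomization. It stops at an almost surely finite stopping time $T$ and reports an interval $\hat\theta\pm\eps$. It may depend on $\eps,\alpha,m,q$, and $M$. It is \emph{valid} if
\[
\Pr(|\hat\theta-\theta|\le\eps)\ge1-\alpha\quad\text{for every member of }\cC .
\]
With $n$ as at \eqref{eq:n}, its \emph{excess} is
\[
R=\sup_{\cC}\,(ET-n).
\]

Two subclasses are of special interest. A family of rules indexed by $\eps$ is \emph{mean-centered two-stage} if it has the following form. There is a deterministic first-stage length $N_1$, and $T\ge N_1$ is a function of $Y_1,\dots,Y_{N_1}$. A deterministic set $\mathcal O$ of $o(\nu)$ times may be discarded, for instance as burn-in. If $T'$ outputs are retained, then
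\begin{equation}\label{eq:center}
\hat\theta=\frac1{T'}\Bigg(\sum_{t\le T,\ t\notin\mathcal O}Y_t+\zeta\Bigg),
\end{equation}
where $\zeta$ is independent of the chain and may be zero.

Such a rule is \emph{quadratic} if $T$ is $\lceil Q\rceil$ truncated to a deterministic integer range $[t_-,t_+]$ with $N_1\le t_-\le t_+\le\infty$, where
\begin{equation}\label{eq:Q}
Q=k_0+\sum_{t,t'}A_{tt'}Y_tY_{t'}.
\end{equation}
The sum is over retained first-stage times, $k_0$ is a deterministic correction, and $A$ is a deterministic symmetric matrix with zero row sums. This covers $Q=z^2\hat\sigma^2/\eps^2+k_0$ for every BM, overlapping BM, weighted BM, lugsail, and SV estimator with a deterministic window. It also covers the replacement of $z$ by a $t$ quantile.

\section{Clipped weighted BM estimators}\label{sec:clipped}

Consider $3N$ consecutive outputs, labeled $Y_1,\dots,Y_{3N}$. To remove the unknown mean, put
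\[
Z_t=(Y_t-Y_{t+2N})/\sqrt2,\qquad t=1,\dots,N.
\]
For a batch size $\ell$ dividing $N$, let $Z_i(\ell)=\sum_{t=1}^\ell Z_{i\ell+t}$ for $i=0,\dots,N/\ell-1$, and define
\[
\hat\sigma^2_f(\ell)=\frac1N\sum_{|i-j|\le1}Z_i(\ell)Z_j(\ell).
\]
The flat top estimator of \cite{liu2018} is twice the BM estimator with batch size $2\ell$ minus the one with batch size $\ell$. Apart from centering and end effects, $\hat\sigma^2_f(\ell)$ is that estimator averaged over the two ways of pairing neighboring batches. Doubling the batch size changes it by
\begin{equation}\label{eq:double}
\hat\sigma^2_f(2\ell)-\hat\sigma^2_f(\ell)=\frac1N\sum_{(i,j)\in\mathcal P}Z_i(\ell)Z_j(\ell),
\end{equation}
where $\mathcal P$ is the set of pairs with $|i-j|\ge2$ and $|\lfloor i/2\rfloor-\lfloor j/2\rfloor|\le1$.

The two batches in each product in \eqref{eq:double} are at least $\ell$ steps apart. Bounded functions of them therefore have covariance $O(\ell^{-m})$. So batch sums of ordinary size add noise to \eqref{eq:double} and remove very little bias. We subtract their contribution.

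Let $[x]_c$ denote $x$ clipped to $[-c,c]$. Set $b=\lceil\nu^{1/(m+1)}\rceil$, let $L$ be the smallest number of the form $2^jb$, $j\ge0$, with $L\ge\nu^{(2-\vartheta)/(m+1)}$, and set $N=L\lfloor z^2\nu/(8ML)\rfloor$. The \emph{clipped weighted BM estimator} is
\begin{align}
\hat\sigma^2_c={}&\frac1N\sum_{|i-j|\le1}[Z_i(b)]_{1/\eps}[Z_j(b)]_{1/\eps}\notag\\
&+\frac1N\sum_{\ell=b,2b,4b,\dots,L/2}\ \sum_{(i,j)\in\mathcal P}
\Big\{[Z_i(\ell)]_{1/\eps}[Z_j(\ell)]_{1/\eps}-[Z_i(\ell)]_{\ell/\sqrt b}\,[Z_j(\ell)]_{\ell/\sqrt b}\Big\}.\label{eq:clipped}
\end{align}
For small $\eps$, a term in the second line vanishes unless one of its two batch means exceeds $b^{-1/2}$ in absolute value. This threshold is the same at every batch size. The estimator takes $O(N)$ operations and needs only the batch sums of size $b$.

\subsection{Coverage and run length}

Given a constant $K$, consider the following rule.
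\begin{enumerate}
\item Discard $b$ outputs, retain the next $3N$, and compute $\hat\sigma_c^2$ from them. Let $\tilde\sigma^2$ be $\hat\sigma_c^2$ truncated to $[1/(2M),2M]$.
\item Set $T'=\lceil z^2\tilde\sigma^2/\eps^2+K\nu^\vartheta\rceil$, which is at least $4N$. Discard $b$ more outputs and retain the next $T'-3N$. Thus $T=T'+2b$.
\item Report \eqref{eq:center} with $\zeta=\zeta_0\log(1/\eps)$, where $\zeta_0$ has density proportional to $(\sin x/x)^4$.
\end{enumerate}
The variable $\zeta$ moves the center by only $O_p(\log n/n)$. It allows lattice output, such as indicator functions.

\begin{theorem}\label{thm:upper}
Let $m>q/(q-2)$. There are positive constants $K$, $C$, and $\eps_0$, depending only on $\alpha,m,q$, and $M$, such that for all $\eps\le\eps_0$ the rule above is valid and has $R\le C\nu^\vartheta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bounds}

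From now on $M\ge M_0$, where $M_0$ depends only on $\alpha,m$, and $q$. This ensures that $\cC$ contains the examples in Appendix~\ref{app:prelimlower}. The first bound applies to every rule, with any stopping time and any center.

\begin{theorem}\label{thm:lower}
Let $m>q/(q-2)$ and $M\ge M_0$. There is $c>0$ such that for all small $\eps$, every valid rule satisfies
\[
\sup_{\theta\in\mathbb R}E_\theta T\ge z^2/\eps^2+c\,\nu^{1/(m+1)},
\]
where $E_\theta$ refers to independent $N(\theta,1)$ output. In particular, $R\ge c\,\nu^{1/(m+1)}$.
\end{theorem}

\begin{remark}
The cost in Theorem~\ref{thm:lower} is incurred on independent output. A valid rule therefore cannot avoid it by discovering that the chain mixes quickly.
\end{remark}

\begin{theorem}\label{thm:two}
Let $m>q/(q-2)$ and $M\ge M_0$. There is $c>0$ such that every valid family of mean-centered two-stage rules has $R\ge c\,\nu^\vartheta$ for all small $\eps$.
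\end{theorem}

These are proved in Appendices~\ref{app:lower} and~\ref{app:two}. Together with Theorem~\ref{thm:upper} they give the main result.

\begin{corollary}\label{cor:main}
Let $m>q/(q-2)$ and $M\ge M_0$. The best order of excess for valid mean-centered two-stage rules is $\nu^\vartheta$. If in addition
\begin{equation}\label{eq:elbow}
m>1+\sqrt2\qquad\text{and}\qquad q\ge\frac{2m(2m+1)}{m^2-2m-1},
\end{equation}
then the infimum of $R$ over all valid rules has exact order $\nu^{1/(m+1)}$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:elbow} is a rearrangement of $2-s/2\le1/(m+1)$. It holds when $s\ge4$, that is, when $m(1-4/q)\ge3$. It is thus weaker than the usual mixing condition for summable fourth cumulants \citep[Lemma~1]{andrews1991}.
\end{remark}

\subsection{The cost of a fixed lag window}

A flat top window with truncation point $\ell$ has bias $O(\ell^{1-r})$. When fourth cumulants are summable its variance is of order $\ell/n$. Both enter the coverage linearly, which suggests an excess of order $n\ell^{1-r}+\ell$ and hence at best $n^{1/r}$. The next theorem shows that no quadratic rule improves on this. The proof is in Appendix~\ref{app:quad}.

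\begin{theorem}\label{thm:quad}
Let $m>q/(q-2)$ and $M\ge M_0$. There is $c>0$ such that every valid family of quadratic mean-centered two-stage rules has $R\ge c\,\nu^{1/r}$ for all small $\eps$.
\end{theorem}

We have $1/r>\vartheta$ exactly when $m(1-4/q)>2$, which includes the whole range \eqref{eq:elbow}. Table~\ref{table:exp} gives some values.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccccc}
$(m,q)$ & $(2,10)$ & $(4,10)$ & $(3,21)$ & $(6,8)$ & $(15,5)$\\ \hline
All rules, lower bound & $1/3$ & $1/5$ & $1/4$ & $1/7$ & $1/16$\\
Clipped weighted BM & $3/4$ & $3/14$ & $1/4$ & $1/7$ & $1/16$\\
Quadratic rules, lower bound & $3/4$ & $5/16$ & $7/19$ & $2/9$ & $1/9$
\end{tabular}
\caption{Exponent of $n$ in the excess run length. The middle row is optimal among mean-centered two-stage rules in every column, and among all rules in the last three.}\label{table:exp}
\end{table}

\section{Discussion}\label{sec:discussion}

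Under \eqref{eq:elbow}, the cost of not knowing $\sigma^2$ has the order of the number $b$ that solves $b^{-m}=b/n$. At that lag the chain's remaining dependence matches the fraction of the run taken up by one batch. The same $b$ serves as the smallest batch size of a rate-optimal estimator. Theorem~\ref{thm:quad} shows that, for two-stage plug-in rules, tuning a lag window cannot reach this order. The weights given to long batches have to depend on the data.

The results have limits. They concern scalar output, and the constants $K$ and $\eps_0$ are not computed, so Theorem~\ref{thm:upper} is not yet a calibrated algorithm. The lower bounds use only reversible chains, but they apply to rules that see only the output. They do not cover a user who can identify regeneration times or evaluate the kernel. Finally, when \eqref{eq:elbow} fails we know only that the minimax order among all rules lies between $n^{1/(m+1)}$ and $n^{2-s/2}$. The proof of Theorem~\ref{thm:two} uses an excursion to which a mean-centered two-stage rule cannot react, so a fully sequential rule may do better in that range.

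\begin{appendix}

\section{Preliminaries for Theorem~\ref{thm:upper}}\label{app:prelimupper}

We write $\lesssim$ for an inequality up to a constant depending only on $\alpha,m,q$, and $M$, and $\asymp$ when this holds in both directions. The letters $c$ and $C$ denote positive constants of the same kind. Throughout, $\eps$ is small.

Decreasing $q$ enlarges $\cC$ and decreases $s$ continuously. If $s>4-2/(m+1)$, we decrease $q$ until equality holds. This preserves $s>2$, which is equivalent to $m>q/(q-2)$, and it changes neither $\vartheta$ nor the rule. So in Appendices~\ref{app:prelimupper} and~\ref{app:upper} we assume
\[
2<s\le4-2/(m+1).
\]
Put $\omega=\nu^\vartheta=\eps^{s-4}$, $\delta=\eps^2\omega=\eps^{s-2}$, and $x_\ell=\ell^{1+m/q}$. Then
\begin{equation}\label{eq:ids}
x_\ell^s=\ell^{m+1},\qquad x_\ell^{2-s}=\ell^{1-r},\qquad x_L\asymp1/\eps,\qquad b\lesssim\omega,\qquad b^{-m}\le\delta .
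\end{equation}
The condition $r>1$ also gives $m(1-s/q)>1$. Hence we can fix $\eta>0$ such that
\[
2<s-\eta,\qquad s+\eta<\min\{4,q\},\qquad m\{1-(s+\eta)/q\}>1,\qquad\eta(1+m/q)<1.
\]

In this appendix the chain is stationary and indexed by $\mathbb Z$, and $\theta=0$. For a finite set $A$ of times, put $S_A=\sum_{t\in A}Y_t$ and $\varphi_A(u)=Ee^{\ii uS_A}$. For $A=\{1,\dots,j\}$ we write $S_j$ and $\varphi_j$.

The chain is $\beta$-mixing with $\beta(k)\le Mk^{-m}$ \citep[see][]{jones2004}. Consider two sets of times at distance at least $k$, each a union of a bounded number of intervals. Order the intervals, group neighbors that belong to the same set, and separate the groups one at a time. This shows that the joint law of the chain on the two sets is within $Ck^{-m}$ of the product law. The inequality of \cite{davydov1968} then gives, for functions $\xi$ and $\xi'$ of the chain on the two sets and $1/p+1/p'<1$,
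\begin{equation}\label{eq:dav}
|\Cov(\xi,\xi')|\lesssim k^{-m(1-1/p-1/p')}\lVert\xi\rVert_p\lVert\xi'\rVert_{p'} .
\end{equation}
In particular $|\Cov(Y_0,Y_k)|\lesssim k^{-r}$, so $ES_A^2\lesssim|A|$. Since $r>s/2$, we also have
\begin{equation}\label{eq:edge}
\sum_{k\ge1}\min\{k,j\}\,k^{-r}\le j^{2-s/2}\sum_{k\ge1}k^{s/2-1-r}\lesssim j^{2-s/2}.
\end{equation}

We use the following case of the Fuk--Nagaev inequality for mixing sequences.

\begin{proposition}\label{prop:rio}\citep[Theorem~6.2]{rio2017}
Suppose a centered stationary sequence has $\lVert Y_0\rVert_q\le M$ and strong mixing coefficients at most $Mk^{-m}$, with $m>q/(q-2)$. Then for all $x>0$,
\[
\Pr(|S_\ell|>x)\lesssim(\ell/x^2)^4+\ell x^{-s}.
\]
\end{proposition}

Markov's inequality also gives $\Pr(|S_\ell|>x)\lesssim\ell^qx^{-q}=\ell x^{-s}(x_\ell/x)^{q-s}$. Since $\eta<q-s$, the two bounds combine to
\begin{equation}\label{eq:tail}
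\Pr(|S_\ell|>x)\lesssim(\ell/x^2)^4+\ell x^{-s}(x_\ell/x)^\eta .
\end{equation}
By a union bound, \eqref{eq:tail} extends to signed sums over a bounded number of intervals of length $O(\ell)$, such as $Z_i(\ell)$.

Define centered moments by $\langle\xi_0\rangle=E\xi_0$ and
\[
\langle\xi_0,\dots,\xi_d\rangle=\langle(\xi_0-E\xi_0)\xi_1,\xi_2,\dots,\xi_d\rangle .
\]
They are multilinear, and for $d\ge1$ they vanish if $\xi_d$ is constant. They satisfy
\begin{equation}\label{eq:rec}
\langle\xi_0,\dots,\xi_dH\rangle=\langle\xi_0,\dots,\xi_d\rangle EH+\langle\xi_0,\dots,\xi_d,H\rangle .
\end{equation}
Explicitly, $\langle\xi_0,\dots,\xi_d\rangle$ is a sum over all ways of cutting the list into consecutive strings. Each term is the product of the expectations of the strings, with one factor $-1$ for each cut.

Let $I$ be a union of at most two intervals of length at most $4\ell$. Let $U$ be a real function of $(X_t)_{t\in I}$, and let $A$ be a finite set of times. Put $\cN_{-1}=\emptyset$ and, for $j\ge0$,
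\[
\cN_j=\{t:\operatorname{dist}(t,I)\le2^j\ell\},\qquad
G_j=uS_{A\cap(\cN_j\setminus\cN_{j-1})},\qquad W_j=uS_{A\setminus\cN_j}.
\]
Write $e_j=e^{\ii G_j}-1$, $\phi_j=Ee^{\ii W_j}$, and $W_{-1}=uS_A$. Telescoping gives $e^{\ii W_j}=1+\sum_{k>j}e_ke^{\ii W_k}$. With \eqref{eq:rec} this yields
\begin{align}
\langle U,e^{\ii uS_A}\rangle
&=\sum_j\langle U,e_je^{\ii W_j}\rangle\label{eq:exp1}\\
&=\sum_j\langle U,e_j\rangle\phi_j+\sum_{j<k}\langle U,e_j,e_ke^{\ii W_k}\rangle\label{eq:exp2}\\
&=\sum_j\langle U,e_j\rangle\phi_j+\sum_{j<k}\langle U,e_j,e_k\rangle\phi_k+\sum_{j<k<l}\langle U,e_j,e_k,e_le^{\ii W_l}\rangle .\label{eq:exp3}
\end{align}

\begin{lemma}\label{lem:ring}
Suppose $\lVert U\rVert_{q/a}\lesssim\ell^a$ with $a\in\{1,2\}$. Let $1\le d\le3$, and let $|f_i(w)|\lesssim|w|^{\gamma_i}$ for fixed $\gamma_1,\dots,\gamma_d>0$ with sum $\gamma<q-a$. Let $H_k$ be $1$ or $e^{\ii W_k}$. Then for $k\ge4$,
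\[
\sum_{j_1<\dots<j_d=k}\big|\langle U,f_1(G_{j_1}),\dots,f_d(G_{j_d})H_k\rangle\big|
\lesssim\ell\,2^{(1-a)k}\,|u|^\gamma\,x_{2^k\ell}^{\,a+\gamma-s}.
\]
If $\ell=1$, the bound holds for all $k\ge0$. If $H_k=1$, it also holds for $A=\mathbb Z$.
\end{lemma}

\begin{proof}
We have $\lVert f_i(G_j)\rVert_{q/\gamma_i}\lesssim(|u|2^j\ell)^{\gamma_i}$. For $k\ge4$, some $j\in\{k-3,k-2,k-1\}$ is not among $j_1,\dots,j_d$. This splits the list into entries that depend on times in $\cN_{j-1}$ and entries that depend on times outside $\cN_j$. The two sets of times are at distance at least $2^{k-4}\ell$.

In the sum over cuts, pair each term that has no cut at this position with the term obtained by adding one. Each pair is, up to sign, the covariance of the two adjoining strings times the expectations of the remaining strings. By \eqref{eq:dav} and H\"older's inequality, it is at most a constant times
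\[
\ell^a\,(2^k\ell)^{-m\{1-(a+\gamma)/q\}}\prod_{i=1}^d(|u|2^{j_i}\ell)^{\gamma_i}.
\]
The sums over $j_1,\dots,j_{d-1}$ are geometric, and the first identity in \eqref{eq:ids} gives the stated form. For $\ell=1$ and $k\le3$, H\"older's inequality alone is enough.
\end{proof}

In Lemma~\ref{lem:ring} we may use any exponent in $(0,1]$ for $e^{\ii w}-1$ and $\sin w$, any exponent in $(0,2]$ for $\cos w-1$, and any exponent in $[1,3]$ for $\sin w-w$.

\begin{lemma}\label{lem:cf}
There is a real function $\psi$ with $|\psi(u)|\lesssim|u|^{1+s/2}$ such that the following holds for $\Lambda(u)=-\sigma^2u^2/2+\ii\psi(u)$. If $A$ is a union of at most three finite intervals and $|u|\le1$, then
\[
\big|\varphi_A(u)-e^{|A|\Lambda(u)}\big|\lesssim|A||u|^s+|A|^{2-s/2}u^2 .
\]
\end{lemma}

\begin{proof}
Take $U=Y_t$, $I=\{t\}$, and $\ell=a=1$. By \eqref{eq:exp1} and Lemma~\ref{lem:ring} with $\gamma=1$, we have $|EY_te^{\ii uS_{A'}}|\lesssim|u|$ for every $t$ and every finite set $A'$. Hence, with $G=uS_{A\cap\cN_k}$,
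\[
|\varphi_A(u)-\phi_k|\le EG^2+|EGe^{\ii W_k}|\lesssim u^22^k .
\]
The left side is also at most $2$, so it is $O((u^22^k)^{s/2-1})$. We may therefore replace every $\phi_j$ and $\phi_k$ in \eqref{eq:exp3} by $\varphi_A(u)$. By Lemma~\ref{lem:ring} with $\gamma=1$, the error is at most a constant times
\[
\sum_k|u|\,x_{2^k}^{2-s}(u^22^k)^{s/2-1}\lesssim|u|^{s-1}.
\]

Next consider three groups of terms. These are the triple sum in \eqref{eq:exp3}, the terms $\langle Y_t,\sin G_j-G_j\rangle$, and the imaginary parts of the terms $\langle Y_t,e_j,e_k\rangle$. Each of those imaginary parts is a sum of two centered moments with one factor $\sin$ and one factor $\cos-1$. In all three groups we may take $\gamma=s-1+\eta$ or $\gamma=s-1-\eta$. Their total is therefore at most a constant times
\[
|u|^{s-1}\sum_k\min\{(|u|x_{2^k})^\eta,(|u|x_{2^k})^{-\eta}\}\lesssim|u|^{s-1}.
\]
Since $\sum_jG_j=uS_A$, we obtain
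\begin{equation}\label{eq:stein}
EY_te^{\ii uS_A}=\varphi_A(u)\{\ii uEY_tS_A+\rho_t(u)\}+O(|u|^{s-1}),
\end{equation}
where $\rho_t(u)$ is the real part of $\sum_j\langle Y_t,e_j\rangle+\sum_{j<k}\langle Y_t,e_j,e_k\rangle$.

By Lemma~\ref{lem:ring} with $\gamma=s/2$, the terms of $\rho_t(u)$ with last index $k$ contribute $O(|u|^{s/2}2^{k(1-s/2)})$. Let $\rho(u)$ be the same series with $A$ replaced by $\mathbb Z$. It is continuous, it does not depend on $t$, and it is $O(|u|^{s/2})$. The two series have the same terms as long as $\cN_k\subset A$. Hence
\[
\sum_{t\in A}|\rho_t(u)-\rho(u)|\lesssim|u|^{s/2}\sum_{t\in A}\operatorname{dist}(t,A^c)^{1-s/2}\lesssim|A|^{2-s/2}|u| .
\]
Also $ES_A^2=|A|\sigma^2+O(|A|^{2-s/2})$ by \eqref{eq:edge}. Put $\psi(u)=\int_0^u\rho$. Multiplying \eqref{eq:stein} by $\ii$ and summing over $t\in A$ gives
\[
\varphi_A'(u)=|A|\Lambda'(u)\varphi_A(u)+O(|A||u|^{s-1}+|A|^{2-s/2}|u|).
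\]
The real part of $\Lambda$ decreases in $|u|$, so solving this equation proves the lemma.
\end{proof}

From here on we write $y=u/\eps$.

\begin{lemma}\label{lem:damp}
There is $u_0>0$ such that if $|u|\le u_0$, and $H$ is a function of the chain at times outside $(N,2N]$ with $|H|\le1$, then
\[
|Ee^{\ii uS_{3N}}H|\lesssim e^{-cy^2}+\eps^2 .
\]
\end{lemma}

\begin{proof}
For $u\ne0$, let $j=\lceil u^{-2}\rceil$ and $k=\lceil|u|^{-1}\rceil$. Deleting the first and last $k$ terms of $S_j$ changes $e^{\ii uS_j}$ by $O(|u|\sqrt k)$ in $L^1$. The remaining terms are within $Ck^{-m}$ of being independent of $(X_0,X_{j+1})$. Hence
\[
E\big|E(e^{\ii uS_j}\mid X_0,X_{j+1})\big|\le|\varphi_{j-2k}(u)|+C|u|^{1/2}.
\]
By Lemma~\ref{lem:cf}, the right side is $e^{-\sigma^2/2}+o(1)$ as $u\to0$, uniformly over $\cC$. So it is at most some $c_1<1$ for $|u|\le u_0$.

Let $d=\lfloor c_0\min\{y^2,\log^2\nu\}\rfloor$ with $c_0$ small. If $d=0$ there is nothing to prove. Otherwise place $d$ intervals of length $j+2$ in $(N,2N]$, at mutual distances at least $N/(2d)$. Condition on the chain outside their interiors. By the Markov property, the interiors are then independent, and the law of each depends only on its two endpoints. Separating the $d$ pairs of endpoints gives
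\[
|Ee^{\ii uS_{3N}}H|\le c_1^d+Cd(N/d)^{-m}.
\]
This is enough because $m>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need three properties of the estimator. The third controls its dependence on the center of the interval.

\begin{lemma}\label{lem:est}
For a stationary chain with $\theta=0$, and for $|u|\le1$,
\[
|E\hat\sigma_c^2-\sigma^2|\lesssim\delta,\qquad
\Var(\hat\sigma_c^2)\lesssim\delta,\qquad
|\Cov(\hat\sigma_c^2,\cos uS_{3N})|\lesssim\delta(1+|y|^5).
\]
\end{lemma}

\begin{proof}
Put $\lambda=\ell/\sqrt b$, so that $\sqrt\ell\le\lambda\le1/\eps$ for $b\le\ell\le L$. Let
\[
a_\ell=(b/\ell)^{1/2}+(\eps x_\ell)^{\eta/2}+\ell^{1-s/2}.
\]
By \eqref{eq:ids}, the sum of $a_\ell$ over $\ell=b,2b,4b,\dots,L$ is bounded.

At batch size $\ell$, the sum $N\hat\sigma_c^2$ has $O(N/\ell)$ summands. Let $U$ be one of them. It depends on a set $I$ made of two intervals of length at most $4\ell$, and $\lVert U\rVert_{q/2}\lesssim\ell^2$. Define $G_j$ from this $I$ and $A=\{1,\dots,3N\}$. Let $\Xi$ be the largest absolute value among the two batch sums in $U$ and the sums $S_{A\cap(\cN_j\setminus\cN_{j-1})}$, $0\le j\le3$. Let $\Xi'$ be $\Xi$ truncated to $[\lambda,1/\eps]$. Then $|U|\le2\Xi'^2$.

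If $U$ is in the second line of \eqref{eq:clipped}, then $U\ne0$ implies $\Xi>\lambda$. If it is in the first line, then $\lambda^4=b^2$. In both cases, integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:mu}
E[\Xi'^4;U\ne0]\lesssim b^2+\ell\omega(\eps x_\ell)^\eta\lesssim\ell\omega a_\ell^2 .
\end{equation}

\emph{Bias.} Suppose we remove the clipping at $1/\eps$ and omit the subtracted products. By \eqref{eq:double}, the estimator becomes $\hat\sigma_f^2(L)$. This is $N^{-1}$ times a sum of products $Z_tZ_{t'}$ that includes every pair with $|t-t'|\le L$. Also $EZ_tZ_{t'}=\Cov(Y_t,Y_{t'})+O(N^{-r})$. By \eqref{eq:edge} and \eqref{eq:ids},
\[
|E\hat\sigma_f^2(L)-\sigma^2|\lesssim L^{1-r}+N^{1-s/2}+N^{1-r}\lesssim\delta .
\]
At batch size $\ell$, clipping at $1/\eps$ changes the mean by at most a constant times
\[
\ell^{-1}E[\Xi^2;\Xi>1/\eps]\lesssim\eps^3(\eps\ell)^3+\delta(\eps x_\ell)^\eta .
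\]
These bounds sum to $O(\delta)$. A subtracted product is bounded by $\lambda^2$ and involves four batches of $Y$ at mutual distances at least $\ell$. If those batches were independent, its two factors would be independent and symmetric. So its mean is $O(\lambda^2\ell^{-m})$. The subtracted products therefore contribute at most a constant times $\sum_\ell b^{-m}(\ell/b)^{1-m}\lesssim\delta$.

\emph{Variance.} By \eqref{eq:mu}, $EU^2\lesssim\ell\omega a_\ell^2$. Put $\tau=s+\eta<4$. Then $|U|\le2\eps^{\tau/2-2}\Xi^{\tau/2}$, so $\lVert U\rVert_{2q/\tau}\lesssim\eps^{\tau/2-2}\ell^{\tau/2}$. Take two summands at batch size $\ell$ whose first indices differ by $k\ge14$. They depend on sets of times at distance at least $k\ell/2$. By \eqref{eq:dav}, their covariance is at most a constant times
\[
\eps^{\tau-4}\ell^\tau(k\ell)^{-m(1-\tau/q)}=\ell\omega(\eps x_\ell)^\eta\,k^{-m(1-\tau/q)},
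\]
which is summable in $k$. So the part of $\hat\sigma_c^2$ at batch size $\ell$ has variance $O(\omega a_\ell^2/N)=O(\delta a_\ell^2)$. Adding the standard deviations proves the second bound.

\emph{Covariance.} Taking real parts in \eqref{eq:exp2} gives
\begin{align}
|\Cov(U,\cos uS_{3N})|\le{}&\sum_k|\langle U,\cos G_k-1\rangle|+\sum_{j<k}|\langle U,e_j,e_ke^{\ii W_k}\rangle|\notag\\
&+\sum_k|\langle U,\sin G_k\rangle|\,|\operatorname{Im}\phi_k| .\label{eq:three}
\end{align}
Consider the first two sums. For $k\ge4$, use Lemma~\ref{lem:ring} with $a=2$ and $\gamma=s-2+\eta$. These terms total at most a constant times
\[
\ell\delta\,|y|^{s-2+\eta}(\eps x_\ell)^\eta\sum_k2^{-k\{1-\eta(1+m/q)\}}\lesssim\ell\delta a_\ell(1+y^2).
\]
For $k\le3$, expand the centered moments over cuts, noting that $|\cos G_k-1|\le|e_k|^2$. In the string containing $U$, use $|e_j|\le(2+|y|)\eps\Xi'$. In the other strings, use $\lVert e_j\rVert_2\lesssim|y|\eps\sqrt\ell$ and $\sqrt\ell\le\Xi'$. By \eqref{eq:mu}, each term is at most a constant times
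\[
(1+y^2)\eps^2E[|U|\,\Xi'^2]\lesssim\ell\delta a_\ell(1+y^2).
\]

In the last sum of \eqref{eq:three}, the set $A\setminus\cN_k$ consists of at most three intervals. So Lemma~\ref{lem:cf} gives $|\operatorname{Im}\phi_k|\lesssim\sqrt\delta\,(1+y^4)$. For $k\le3$, the Cauchy--Schwarz inequality and \eqref{eq:mu} give $|\langle U,\sin G_k\rangle|\lesssim\ell\sqrt\delta\,a_\ell|y|$. For $k\ge4$, Lemma~\ref{lem:ring} with $\gamma=s/2-1$ gives
\[
|\langle U,\sin G_k\rangle|\lesssim2^{-k}\,\ell\sqrt\delta\,|y|^{s/2-1}\ell^{1-s/2}.
\]
Hence \eqref{eq:three} is $O(\ell\delta a_\ell(1+|y|^5))$. Sum over the $O(N/\ell)$ summands at each batch size, divide by $N$, and sum over $\ell$.
\end{proof}

We now prove Theorem~\ref{thm:upper}, taking $\theta=0$. Consider the retained first-stage segment together with the whole path after the second discarded segment. Their joint law is within $Cb^{-m}\lesssim\delta$ of that of two independent stationary segments. We work with the independent version. Put $\kappa=K\omega/n$ and take $\eps$ so small that $\kappa\le1$. The constants below do not depend on $K$. Since $T\lesssim\nu$, passing to the independent version changes the coverage by $O(\delta)$ and $ET$ by $O(\omega)$.

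Let $D=\hat\sigma_c^2/\sigma^2-1$ and $v=T'/n$. The truncation in Step~1 moves the estimate toward $\sigma^2$ and acts only when $|D|>1/2$. Hence
\begin{equation}\label{eq:v}
v-1=D+\kappa+O(D^2+\eps^2)\qquad\text{and}\qquad(v-1)^2\lesssim D^2+\kappa^2+\eps^4 .
\end{equation}
Lemma~\ref{lem:est} gives $|ED|+ED^2\lesssim\delta$. It follows that $ET\le n+K\omega+C\omega$.

The characteristic function $\chi$ of $\zeta$ is real. It vanishes for $|u|>4/\log(1/\eps)$, and $|1-\chi(u)|\lesssim u^2\log^2(1/\eps)\lesssim\delta y^2$. Condition on the first stage and apply Fourier inversion. The coverage equals
\begin{equation}\label{eq:inv}
\frac1\pi\int\chi(u)\,E\left[e^{\ii uS_{3N}}\varphi_{T'-3N}(u)\,\frac{\sin(z^2\sigma^2vy)}{y}\right]dy,\qquad u=\eps y.
\end{equation}
Replace $\varphi_{T'-3N}(u)$ by $e^{(T'-3N)\Lambda(u)}$. By Lemma~\ref{lem:cf}, the difference is at most $\min\{2,C\delta(y^2+y^4)\}$. Both it and the sine are functions of $\hat\sigma_c^2$, which does not involve the times in $(N,2N]$. So by Lemma~\ref{lem:damp}, the error in \eqref{eq:inv} is at most a constant times
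\[
\int_{|y|\le1/\eps}(e^{-cy^2}+\eps^2)\min\{1,\delta(y^2+y^4)\}\frac{dy}{|y|}\lesssim\delta+\eps^2\log(1/\eps)\lesssim\delta .
\]

The expectation in \eqref{eq:inv} has now become $E[e^{\ii uS_{3N}}H_y(v)]$, where
\[
H_y(v)=e^{(nv-3N)\Lambda(u)}\sin(z^2\sigma^2vy)/y .
\]
We have $nv-3N\ge N$, and the same holds at $v=1$. So in the relevant range $H_y$ and its first two derivatives in $v$ are $O(e^{-cy^2})$. Taylor's theorem and \eqref{eq:v} give
\[
E[e^{\ii uS_{3N}}H_y(v)]=\varphi_{3N}(u)\{H_y(1)+\kappa H_y'(1)\}+H_y'(1)\langle D,e^{\ii uS_{3N}}\rangle+O((\delta+\kappa^2)e^{-cy^2}).
\]

Only the real part contributes to the coverage. Note that $n|\psi(u)|\lesssim\sqrt\delta\,|y|^{1+s/2}$. Hence each of $\varphi_{3N}(u)$, $H_y(1)$, and $H_y'(1)$ is the sum of three terms: its real Gaussian counterpart, obtained by setting $\psi=0$, a purely imaginary term of order $\sqrt\delta$, and a term of order $\delta$. By Lemma~\ref{lem:est}, $\langle D,e^{\ii uS_{3N}}\rangle$ has real part of order $\delta$ and imaginary part of order $\sqrt\delta$. These orders hold up to polynomial factors in $y$, which are absorbed by the Gaussian factor in $H_y$. The imaginary terms enter the real part only in pairs. So the real part is
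\[
\tilde H_y(1)+\kappa\tilde H_y'(1)+O((\delta+\kappa^2)e^{-cy^2}),\qquad
\tilde H_y(v)=e^{-nv\sigma^2u^2/2}\sin(z^2\sigma^2vy)/y .
\]
Replacing $\chi$ by $1$ and extending the integral to $\mathbb R$ costs a further $O(\delta)$. Finally,
\begin{equation}\label{eq:Psi}
\frac1\pi\int\tilde H_y(v)\,dy=2\Phi(z\sqrt v)-1=:\Psi(v).
\end{equation}
The coverage is therefore at least $1-\alpha+\Psi'(1)\kappa-C(\delta+\kappa^2)$. Since $\kappa\asymp K\delta$, this exceeds $1-\alpha$ if we first choose $K$ large and then $\eps_0$ small. \qed

\section{Preliminaries for Theorems~\ref{thm:lower}, \ref{thm:two}, and~\ref{thm:quad}}\label{app:prelimlower}

We return to the original value of $q$, and keep the notation $x_\ell=\ell^{1+m/q}$. In the remaining appendices $n=z^2/\eps^2$. We draw $\theta$ from $N(0,1)$. A valid rule still has coverage at least $1-\alpha$ after averaging over $\theta$.

Let $\Pr_0$ be the law under which $Y_t=\theta+\xi_t$, with independent standard normal $\xi_t$. Put
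\[
v=(T+1)/n\qquad\text{and}\qquad\Delta=E_0v-1,
\]
so that $n\Delta\le R+1$. Given $t$ outputs, $\theta$ is normal with precision $t+1$. An interval of half-width $\eps$ thus has posterior probability at most $\Psi((t+1)/n)$, with $\Psi$ as at \eqref{eq:Psi}. Summing over the events $\{T=t\}$ and using the concavity of $\Psi$, we find for a valid rule
\begin{equation}\label{eq:base}
\Psi(1)=1-\alpha\le{\Pr}_0(|\hat\theta-\theta|\le\eps)\le E_0\Psi(v)\le\Psi(1)+\Psi'(1)\Delta .
\end{equation}
Since $\Psi''<0$, the tangent at $1$ exceeds $\Psi(v)$ by at least $c\min\{(v-1)^2,1\}$. Hence
\begin{equation}\label{eq:conc}
E_0\min\{(v-1)^2,1\}\lesssim\Delta .
\end{equation}

All our alternatives have the form $Y_t=\theta+\xi_t+J_t$, where $J$ is independent of $\theta$ and $\xi$. Fix a large integer $\ell$ and $0<\tau\le\ell^{m/q}$. Put
\[
\rho=1-1/\ell,\qquad h=\ell^{-m},\qquad p=\frac{h}{\ell(1-h)}.
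\]
Let $B_t$ be a stationary chain on $\{0,1\}$ that moves from $0$ to $1$ with probability $p$ and from $1$ to $0$ with probability $1/\ell$. Then $\Pr(B_t=1)=h$. Call a maximal run of ones an \emph{episode}. Set $J_t=0$ when $B_t=0$. Within each episode let $J$ be a stationary Gaussian AR(1) process with mean zero, variance $\tau^2$, and coefficient $\rho$, independently between episodes. Write $\Pr_1$ for the resulting law.

The chain $X_t=(B_t,J_t,\xi_t)$ is Harris ergodic and reversible. Its distance from stationarity after $k$ steps is at most $he^{-k/\ell}$ from a state with $B=0$, and at most $2e^{-k/\ell}$ from a state with $B=1$. So we may take $V=C_m\ell^m(h+B)$, which has mean $2C_m$ for a constant $C_m$ depending only on $m$. Also $\lVert J_t\rVert_q\le\lVert\xi_t\rVert_q$ and
\begin{equation}\label{eq:covJ}
\Cov(J_t,J_{t'})=h\tau^2\rho^{2|t-t'|},\qquad1\le\sigma^2\le1+2h\tau^2\ell\le3 .
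\end{equation}
Choose $M_0\ge8/(1-\alpha)$ so that $\cC$ contains all these chains, and all independent normal sequences with variance in $[1/M,4]$.

We have $\Pr(B_{t+k}=1\mid B_t=1)\le h+\rho^k$. For $\Sigma_j=\sum_{t\le j}B_t$, the Markov property and reversibility then give
\begin{equation}\label{eq:Bmom}
E\Sigma_j^2\lesssim jh(\ell+jh)\qquad\text{and}\qquad E[\Sigma_j^2\mid B_t=1]\lesssim(\ell+jh)^2 .
\end{equation}
Given $B$, the vector $(J_1,\dots,J_j)$ is centered normal. Its covariance matrix $\Gamma_j$ has entry $\tau^2\rho^{|t-t'|}$ if $t$ and $t'$ lie in the same episode, and entry zero otherwise. Its operator norm is at most $2\ell\tau^2$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\ell=\lceil n^{1/(m+1)}\rceil$ and $\tau^2=1/(8\ell)$. Then $nh\asymp\ell$, and $\Gamma_j$ has norm at most $1/4$. It suffices to show $\Delta\gtrsim h$, so we may assume $\Delta\le h$.

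We first bound the $\chi^2$ divergence of $\Pr_1$ from $\Pr_0$ on the first $j=\lfloor2n\rfloor$ outputs. Averaging over $\theta$ and randomizing cannot increase it, so we may fix $\theta=0$ for this calculation. With primes denoting an independent copy,
\[
1+\chi^2=E\exp\Big(\sum_{t\le j}J_tJ_t'\Big)=E\det(I-\Gamma_j\Gamma_j')^{-1/2}
\le Ee^{\operatorname{tr}(\Gamma_j\Gamma_j')}\le E\exp\Big(\frac1{32\ell}\sum_{t\le j}B_tB_t'\Big).
\]
The last expression is at most $E\prod_{t\le j}\{1+B_tB_t'/(16\ell)\}$. Expand the product and use the Markov property. Since $\sum_{k\le j}(h+\rho^k)^2\le2jh^2+2\ell\le4\ell$, we get
\[
\chi^2\le\frac{jh^2}{16\ell}\sum_{d\ge0}4^{-d}\lesssim h .
\]
So for any function $f$ of the first $j$ outputs and the randomization,
\begin{equation}\label{eq:change}
|E_1f-E_0f|\lesssim(hE_0f^2)^{1/2}.
\end{equation}

Let $f=\Psi(v)-\Psi(1)$ if $v\le2$, and $f=1-\Psi(1)$ otherwise. This is a function of the required kind. By \eqref{eq:base} and \eqref{eq:conc}, $E_0f\lesssim\Delta$ and $E_0f^2\lesssim\Delta$. Hence
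\begin{equation}\label{eq:f}
E_1f\le C\Delta+C\sqrt{h\Delta}.
\end{equation}
Similarly, \eqref{eq:conc} and \eqref{eq:change} show that the event $\mathcal G=\{T\ge n/2,\ v\le2\}$ has $\Pr_1(\mathcal G^c)\lesssim h$.

Next we bound the coverage under $\Pr_1$. Given $B$ and the first $t$ outputs, $\theta$ is normal with precision
\[
1+\mathbf 1^T(I+\Gamma_t)^{-1}\mathbf 1\le1+t-\mathbf 1^T\Gamma_t\mathbf 1/2 .
\]
The quantity $\mathbf 1^T\Gamma_t\mathbf 1/2$ is nonnegative and nondecreasing in $t$. Let $W$ be its value at $t=\lfloor n/2\rfloor$. By \eqref{eq:covJ}, $EW\asymp nh$. Since $W\le\Sigma_{\lfloor n/2\rfloor}$, \eqref{eq:Bmom} gives $EW^2\lesssim(nh)^2$. The Cauchy--Schwarz inequality now yields $E_1[W;\mathcal G]\gtrsim nh$.

The posterior probability of the reported interval is always at most $\Psi(v)$. On $\mathcal G$ it is at most $\Psi(v-W/n)\le\Psi(v)-\Psi'(2)W/n$. Validity therefore requires
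\[
\Psi(1)\le\Psi(1)+E_1f-ch .
\]
With \eqref{eq:f} this gives $h\lesssim\Delta+\sqrt{h\Delta}$, so $\Delta\gtrsim h$. Thus $E_0T-n=n\Delta-1\gtrsim n^{1/(m+1)}$. Since $E_0T$ is an average of $E_\theta T$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

By Theorem~\ref{thm:lower}, it suffices to show $R\gtrsim\nu^{2-s/2}$ when $s<4$. We may assume $R\le\nu^{2-s/2}=o(n)$. Applying the rule to independent normal output with variance $1/M$ shows that
\begin{equation}\label{eq:N1}
N_1\le n/M+R\le(1-\alpha)n/4 .
\end{equation}

Take $\tau=\ell^{m/q}$, so that $\tau\ell=x_\ell$ and $p\sim x_\ell^{-s}$. For a fixed $a\in(0,1]$, call a time $t$ \emph{clear} if at least half of the $\lceil a\ell\rceil$ consecutive times starting at $t$ are outside $\mathcal O$. At most $2|\mathcal O|=o(n)$ times are not clear. Call an episode \emph{effective} if it starts at a clear time $t$ with $N_1<t\le T-\lceil a\ell\rceil$ and lasts at least $\lceil a\ell\rceil$ steps. Condition on $B$, $\xi$, $\theta$, $\zeta$, and the values of $J$ outside such an episode. Then $T$ is fixed, and the episode adds to the sum in \eqref{eq:center} a centered normal variable with variance at least $ca^2x_\ell^2$.

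Let $\ell$ be the smallest integer with $x_\ell\ge K_1/\eps$, where $K_1$ is a constant to be chosen. Then $\ell=o(n)$, $h=o(np)$, and
\[
np\sim z^2K_1^{-s}\eps^{s-2}\to0 .
\]
Run the rule under $\Pr_0$ and $\Pr_1$ with the same $\theta$, $\xi$, and $\zeta$. Let $T_0$ be the stopping time of the first run, and let $\mathcal E_0$ and $\mathcal E_1$ be the two coverage events. Let $\varsigma$ be the first $t\ge1$ with $B_t=1$. It is independent of the first run. If $\varsigma>N_1$ the two runs stop at the same time, and if $\varsigma>T_0$ they coincide. Hence
\begin{align*}
\Pr(\mathcal E_1)\le{}&\Pr(\mathcal E_0)+\Pr(T_0>2n)-\Pr(\mathcal E_0,\ \varsigma\le T_0)\\
&+\Pr(\varsigma\le N_1)+\Pr(\mathcal E_1,\ N_1<\varsigma\le T_0\le2n).
\end{align*}

By \eqref{eq:base} and \eqref{eq:conc}, the first two terms total at most $1-\alpha+C\Delta$. Moreover $T_0/n\to1$ in probability and $\Pr(\mathcal E_0)\ge1-\alpha$. So the subtracted term is at least $(1-\alpha-o(1))np$. By \eqref{eq:N1}, the fourth term is at most $\{(1-\alpha)/4+o(1)\}np$.

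For the last term, consider the episode that starts at $\varsigma$. The probability that $N_1<\varsigma\le T_0\le2n$ and this episode is not effective is at most $(2a+o(1))np$. If it is effective, coverage requires its normal contribution to fall in a given interval of length at most $4\eps n$. This has conditional probability at most $C/(aK_1)$. Since $\Pr(\mathcal E_1)\ge1-\alpha$, we conclude that
\[
C\Delta\ge np\left\{\frac34(1-\alpha)-2a-\frac{C}{aK_1}-o(1)\right\}.
\]
Choose $a$ small and then $K_1$ large. This gives $\Delta\gtrsim\eps^{s-2}$, and hence $R\gtrsim\nu^{2-s/2}$. \qed

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

If $m(1-4/q)\le2$, then $1/r\le2-s/2$ and Theorem~\ref{thm:two} applies. So assume $m(1-4/q)>2$. Take $\ell=\lceil n^{1/r}\rceil$ and $\tau=\ell^{m/q}$. Then
\begin{equation}\label{eq:quadids}
\ell=o(n),\qquad x_\ell^2\lesssim n,\qquad nh\le1,\qquad np\to0,\qquad h\tau^2\ell\asymp px_\ell^2\asymp\ell/n .
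\end{equation}
We must show $R\gtrsim\ell$. By Theorem~\ref{thm:lower} we may assume $1\le R\le\ell$.

We first show that $A$ is small. As at \eqref{eq:N1}, $N_1\le t_-\le n/4$. The argument for \eqref{eq:base}, applied to independent normal output with variance $4$, gives $t_+\ge4n-4$. Hence \eqref{eq:conc} implies
\[
E_0\min\{(Q-n)^2,n^2\}\lesssim nR .
\]
Under $\Pr_0$, $Q-n$ is a polynomial of degree at most two in normal variables, so $\lVert Q-n\rVert_4\le3\lVert Q-n\rVert_2$. By the Paley--Zygmund inequality, $|Q-n|\ge\lVert Q-n\rVert_2/2$ with probability bounded away from zero. Since $R=o(n)$, it follows that
\begin{equation}\label{eq:frob}
2\lVert A\rVert_F^2=\Var_0(Q)\le E_0(Q-n)^2\lesssim nR,
\end{equation}
where $\lVert\cdot\rVert_F$ is the Frobenius norm. Since $T\ge\min\{Q,2n\}$, this also gives $E_0Q\le n+CR$.

Under $\Pr_1$ the value of $Q$ changes by $2\xi^TAJ+J^TAJ$. The first term has mean zero. By \eqref{eq:covJ}, its second moment is at most $2h\tau^2\ell\lVert A\rVert_F^2\lesssim nR$. For the second term, \eqref{eq:covJ}, \eqref{eq:quadids}, and \eqref{eq:frob} give
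\[
|EJ^TAJ|\lesssim\lVert A\rVert_F\,h\tau^2\sqrt{n\ell}\lesssim\sqrt{R\ell}.
\]
By the Cauchy--Schwarz inequality, $(J^TAJ)^2\le\big(\sum_{t,t'}A_{tt'}^2B_t\big)\big(\sum_{t\le N_1}J_t^2\big)^2$. So \eqref{eq:Bmom} gives
\[
E(J^TAJ)^2\lesssim\lVert A\rVert_F^2\,h\tau^4\ell^2\asymp\lVert A\rVert_F^2\,x_\ell^2/n\lesssim nR .
\]
Thus $E_1(Q-n)^2\lesssim nR$. Because $T\le\max\{Q,n/2\}+1\le Q+2(Q-n)^2/n+1$, we obtain
\begin{equation}\label{eq:E1T}
E_1T\le n+CR+C\sqrt{R\ell}.
\end{equation}

It remains to bound the coverage under $\Pr_1$. As $A$ has zero row sums, $Q$ depends on the retained first-stage $\xi_t$ only through their deviations from their average. Given these deviations, $B$, $J$, and $\zeta$, the sum of all retained $\xi_t$ is $N(0,T')$. So the conditional coverage is at most $\Psi(T/n)$.

Use the terminology of Appendix~\ref{app:two} with $a=1$. Let $\mathcal H$ be the event that $n/2\le T\le2n$, that $N_1<\varsigma\le n/3$, and that the episode starting at $\varsigma$ is effective. On $\{\varsigma>N_1\}$ we have $T=T_0$, which is independent of $B$. So \eqref{eq:conc} gives $\Pr_1(\mathcal H)\gtrsim np$. On $\mathcal H$, leave the values of $J$ in that episode out of the conditioning. The sum in \eqref{eq:center} is then normal with variance at least $T'+cx_\ell^2$. The conditional coverage is therefore at most
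\[
\Psi\left(\frac{T^2}{n(T+cx_\ell^2)}\right)\le\Psi(T/n)-c'x_\ell^2/n
\]
for a constant $c'>0$. By validity, the concavity of $\Psi$, and \eqref{eq:quadids},
\[
0\le\Psi'(1)(E_1T/n-1)-c\,\ell/n .
\]
With \eqref{eq:E1T} this gives $\ell\lesssim R+\sqrt{R\ell}$. Hence $R\gtrsim\ell\asymp\nu^{1/r}$. \qed

\end{appendix}

\begin{thebibliography}{99}

\bibitem[Andrews(1991)]{andrews1991}
Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59:817--858.

\bibitem[Brown and Low(1996)]{brown1996}
Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{The Annals of Statistics}, 24:2524--2535.

\bibitem[Cai and Low(2005)]{cai2005}
Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{The Annals of Statistics}, 33:2930--2956.

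\bibitem[Chow and Robbins(1965)]{chow1965}
Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{The Annals of Mathematical Statistics}, 36:457--462.

\bibitem[Davydov(1968)]{davydov1968}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications}, 13:691--696.

\bibitem[Flegal and Gong(2015)]{flegal2015}
Flegal, J. M. and Gong, L. (2015). Relative fixed-width stopping rules for Markov chain Monte Carlo simulations. \emph{Statistica Sinica}, 25:655--675.

\bibitem[Flegal and Jones(2010)]{flegal2010}
Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{The Annals of Statistics}, 38:1034--1070.

\bibitem[Glynn and Whitt(1992)]{glynn1992}
Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{The Annals of Applied Probability}, 2:180--198.

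\bibitem[Hall(1981)]{hall1981}
Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{The Annals of Statistics}, 9:1229--1238.

\bibitem[He and Lam(2021)]{he2021}
He, S. and Lam, H. (2021). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. arXiv:2111.06859.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem[Jones(2004)]{jones2004}
Jones, G. L. (2004). On the Markov chain central limit theorem. \emph{Probability Surveys}, 1:299--320.

\bibitem[Jones et~al.(2006)]{jones2006}
Jones, G. L., Haran, M., Caffo, B. S., and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. \emph{Journal of the American Statistical Association}, 101:1537--1547.

\bibitem[Kurtz-Garcia and Flegal(2026)]{kurtz2026}
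Kurtz-Garcia, R. P. and Flegal, J. M. (2026). Inference optimal long run variance estimation with lugsail kernels. arXiv:2606.17369.

\bibitem[Liu and Flegal(2018)]{liu2018}
Liu, Y. and Flegal, J. M. (2018). Weighted batch means estimators in Markov chain Monte Carlo. arXiv:1805.08283.

\bibitem[Mukhopadhyay and Duggan(1997)]{mukho1997}
Mukhopadhyay, N. and Duggan, W. T. (1997). Can a two-stage procedure enjoy second-order properties? \emph{Sankhy\=a, Series A}, 59:435--448.

\bibitem[Nakayama(1994)]{nakayama1994}
Nakayama, M. K. (1994). Two-stage stopping procedures based on standardized time series. \emph{Management Science}, 40:1189--1206.

\bibitem[Pengel et~al.(2024)]{pengel2024}
Pengel, A., Yang, J., and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

\bibitem[Politis and Romano(1995)]{politis1995}
Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis}, 16:67--103.

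\bibitem[Rio(2017)]{rio2017}
Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, Berlin.

\bibitem[Saulis and Statulevi\v{c}ius(1991)]{saulis1991}
Saulis, L. and Statulevi\v{c}ius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer, Dordrecht.

\bibitem[Simons(1968)]{simons1968}
Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{The Annals of Mathematical Statistics}, 39:1946--1952.

\bibitem[Stein(1945)]{stein1945}
Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{The Annals of Mathematical Statistics}, 16:243--258.

\bibitem[Sun et~al.(2008)]{sun2008}
Sun, Y., Phillips, P. C. B., and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. \emph{Econometrica}, 76:175--194.

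\bibitem[Tikhomirov(1980)]{tikhomirov1980}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25:790--809.

\bibitem[Vats and Flegal(2022)]{vats2022}
Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. \emph{Biometrika}, 109:735--750.

\bibitem[Vats et~al.(2019)]{vats2019}
Vats, D., Flegal, J. M., and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika}, 106:321--337.

\bibitem[Woodroofe(1977)]{woodroofe1977}
Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{The Annals of Statistics}, 5:984--995.

\bibitem[Wu and Kawai(2025)]{wu2025}
Wu, J. and Kawai, R. (2025). Stopping rules for Monte Carlo methods: A review. arXiv:2510.22688.

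\end{thebibliography}

\end{document}
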